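\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}

\title{The Price of Power Adaptation in Feedback Multicast over Individual Noise Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\vr{\mathbf}

\begin{document}
\maketitle

\begin{abstract}
A common message is sent at a fixed rate $R$, with perfect feedback and common randomness, to $K$ receivers with unknown individual additive noise sequences. For $K=1$, Lomnitz and Feder showed that a transmit power of $e^{2R}-1$ times the noise power, plus a small slack, suffices over any bounded range of noise powers. We show that no scheme extends this guarantee to two receivers: the ratio to the larger noise power must be higher by a factor of at least $10/9$. For many receivers the optimal ratio is $(\kappa(R)+o(1))\log\log\min(K,\Gamma)$ as $\min(K,\Gamma)\to\infty$, where $\Gamma$ is the largest admissible noise power divided by the slack, and $\kappa(R)$ is explicit.
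\end{abstract}

\section{Introduction}
We study the transmission of one message, with feedback, over the $K$ channels
\begin{equation}
Y_{k,i}=X_i+S_{k,i},\qquad k=1,\ldots,K,\quad i=1,\ldots,n,
\end{equation}
where the real sequences $\vr S_k$ are arbitrary and unknown. Let
\begin{equation}
P=\tfrac1n\lVert\vr X\rVert^2,\qquad N=\max_k\tfrac1n\lVert\vr S_k\rVert^2 .
\end{equation}
When $N$ is known, a random code for the Gaussian arbitrarily varying channel \cite{HN} serves all the receivers at once, and rate $R$ requires $P\approx(e^{2R}-1)N$ for every fixed $K$. For $K=1$, Lomnitz and Feder \cite{LF} showed that knowing $N$ is unnecessary. Their scrambled version of the Schalkwijk-Kailath scheme \cite{SK} satisfies $E[P]\le(e^{2R}-1)N+\delta$ and is reliable for all $N\le N^*$, however small $\delta$ and however large $N^*$ are.

Thus ignorance of the noise power is free with one receiver, and additional receivers are free when the noise power is known. We show that the two together have a price. It is positive already for $K=2$, it is unbounded when $K$ and $N^*/\delta$ grow, and we find its leading term, including the constant.

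The reason is as follows. The noise may stop at any moment, so the transmitter can only spend energy in proportion to the largest noise energy accumulated so far. Once one receiver has raised this maximum, the others can be jammed up to the same level without raising it further. The transmitter must then stretch its energy over a period of unknown length. Covering all lengths between $n/m$ and $n$ costs a factor of order $\log m$. It turns out that periods much shorter than $n/\log K$ need no such protection. To do harm they must be numerous, and then the transmitter can learn which receivers are falling behind. This gives $\log\log K$.

Earlier work on individual noise with feedback, whether it adapts the power \cite{LF} or the rate \cite{SF,LFind}, concerns one receiver. So does the recent scheme of Houri, Merhav and Sabag \cite{HMS}, which dispenses with common randomness when a bound on the noise power is given. For a common message in Gaussian noise of known variances, Wu, Minero and Wigger \cite{WMW} showed that linear feedback schemes with a message point fall short of capacity. Their loss is specific to that class of schemes, whereas ours applies to all schemes. Related online problems are the allocation of a given energy budget over arbitrarily varying channels \cite{Buch}, and broadcast in a slotted network against a jammer of unknown budget \cite{Gil}. We know of no earlier bounds for the present problem.

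Our scheme borrows several known tools: random coding with decoding by empirical correlation, as in \cite{LFind}; exponential weights \cite{LW}; logarithmic spreading of a budget over an unknown range, as in one-way trading \cite{EFKT}; and an argument of the type of Riesz's rising sun lemma. Inequalities of Hardy's type were used for online energy problems in \cite{BKP}.

\section{Statement of the main results}\label{sec:statement}
Logarithms are natural and $c(x)=\frac12\log(1+x)$. A scheme of rate $R>0$ has $\lceil e^{nR}\rceil$ messages. The input $X_i$ is a function of the message, the common randomness and the past outputs of all receivers. Receiver $k$ decodes from $\vr Y_k$ and the common randomness. By scaling we set $\delta=1$ and $N^*=\Gamma$, so that $\Gamma$ stands for the dynamic range $N^*/\delta$.

Call $\rho\ge0$ \emph{attainable} for $(R,K,\Gamma)$ if for every $\epsilon>0$ there are schemes of arbitrarily large length with the following property. For a uniform message and all fixed noise sequences with $N\le\Gamma$, each receiver errs with probability at most $\epsilon$, and
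\begin{equation}\label{eq:guarantee}
E[P]\le\rho N+1 .
\end{equation}
Let $\rho^*(R,K,\Gamma)$ be the infimum of the attainable $\rho$, and let $\rho^*(R,K,\infty)=\sup_\Gamma\rho^*(R,K,\Gamma)$. The theorem of \cite{LF}, with the usual Gaussian converse, gives $\rho^*(R,1,\infty)=e^{2R}-1$.

These requirements are weak, which favors the lower bounds. Our scheme will also withstand every \emph{strictly causal policy}, in which the noise samples at time $i$ may depend on the message, on all inputs and outputs before time $i$, and on independent randomness.

Define the continuous increasing function $\kappa(R)$ through a parameter $z>0$ by
\begin{equation}\label{eq:kappa}
R=c(z)+\frac{z}{2(1+z)},\qquad
\frac1{\kappa(R)}=\frac2z-\log\Big(1+\frac1z\Big).
\end{equation}

\begin{theorem}\label{th:main}
Fix $R>0$ and let $G=\min(K,\Gamma)$, where $\Gamma=\infty$ is allowed. As $G\to\infty$,
\begin{equation}\label{eq:main}
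\rho^*(R,K,\Gamma)=(\kappa(R)+o(1))\log\log G .
\end{equation}
Moreover, for every finite $\Gamma$ the upper bound is achieved by schemes which satisfy $P\le\rho N+1$ in every transmission. For these schemes, the probability that $N\le\Gamma$ and some receiver errs tends to zero with the block length, uniformly over messages and strictly causal policies.
\end{theorem}

\begin{theorem}\label{th:two}
For every $R>0$ and $K\ge2$,
\begin{equation}
\tfrac{10}{9}\,(e^{2R}-1)\le\rho^*(R,K,\infty)\le K\,(e^{2R}-1).
\end{equation}
\end{theorem}

The constant $\kappa(R)$ comes from the following extremal problem, which both halves of the proof of Theorem \ref{th:main} use. It says that a power profile $\kappa(R)/v$ on $(0,1]$ is just enough to secure rate $R$ against noise of unit energy.

\begin{lemma}\label{lem:extremal}
Let $\lambda=z^2/(1+z)$, and let the decreasing function $\xi:(0,1]\to[z,\infty)$ be defined by $\xi^2/(1+\xi)=\lambda/v$. Then
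\begin{equation}\label{eq:xi}
\int_0^1c(\xi(v))\,dv=R,\qquad\int_0^1\frac{dv}{v\,\xi(v)}=\frac1{\kappa(R)} .
\end{equation}
For every $\eta>0$ there is an integer $J$ such that every measurable $x:(0,1]\to(0,\infty)$ with $\int_0^1c(x(v))dv\le R$ satisfies
\begin{equation}\label{eq:extremal}
\int_{1/J}^1\frac{dv}{v\,x(v)}\ge\frac1{(1+\eta)\kappa(R)} .
\end{equation}
\end{lemma}
\begin{proof}
Substitute $v=\lambda(1+\xi)/\xi^2$. After integration by parts, the first integral is $c(z)+\frac\lambda2\int_z^\infty\xi^{-2}d\xi$. The second is $\int_z^\infty\big(\frac2{\xi^2}-\frac1{\xi(1+\xi)}\big)d\xi$. This gives (\ref{eq:xi}).

For fixed $v$, differentiation shows that $\frac1{vx}+\frac2\lambda c(x)$ is minimized at $x=\xi(v)$. Hence the left side of (\ref{eq:extremal}) is at least
\[
\int_{1/J}^1\Big(\frac1{v\xi(v)}+\frac2\lambda c(\xi(v))\Big)dv-\frac2\lambda R ,
\]
which tends to $1/\kappa(R)$ as $J\to\infty$.
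\end{proof}

\section{Presentation and analysis of the scheme}\label{sec:scheme}
\subsection{The feedback transmission scheme}
Fix $\eta\in(0,1)$ and a finite $\Gamma$. Put
\begin{gather*}
R'=R+3\eta,\qquad\gamma=(1+\eta)^2\kappa(R'),\\
A=e^{2R'},\qquad f=\frac{\eta}{12\,c(A)},
\end{gather*}
and take $J$ from Lemma \ref{lem:extremal} applied to $R'$ and $\eta$. These constants depend only on $R$ and $\eta$. The integers $m,T$ and the number $\mu>0$ are set in Section \ref{sec:parameters}.

The transmission consists of $B=mT$ \emph{blocks} of $\ell$ symbols, so $n=B\ell$. The blocks are grouped into $m$ consecutive \emph{epochs} of $T$ blocks. Only $\ell$ grows with $n$.

\emph{Coding.} The common randomness supplies a codeword $\vr V(w)$ for each message $w$, with all entries i.i.d.\ standard Gaussian. Before block $b$ the transmitter chooses a number $P_b>0$. It then sends the entries of the sub-block $\vr V_b(w)$, multiplied by $\sqrt{BP_b}$. If the next entry would bring the sum of squared entries in the block above $(1+\eta)\ell$, it sends zeros for the rest of the block. Therefore in every transmission
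\begin{equation}\label{eq:P}
P\le(1+\eta)\sum_{b=1}^BP_b .
\end{equation}
Let $\phi_{k,b}(w)\in[0,\pi]$ be the angle between $\vr V_b(w)$ and the received sub-block $\vr Y_{k,b}$, taken as $\pi/2$ if the latter is zero. Receiver $k$ selects a message that maximizes
\begin{equation}
\Lambda_k(w)=\prod_{b=1}^B\big(\sin\phi_{k,b}(w)\big)^{-(\ell-2)} .
\end{equation}
It does not need to know the $P_b$.

\emph{Power allocation.} After block $b$, feedback gives the transmitter the quantities
\begin{equation}\label{eq:NM}
N_{k,b}=\frac{\lVert\vr S_{k,b}\rVert^2}n+\frac\mu B,\quad
M_b=\mu+\max_k\sum_{a=1}^bN_{k,a}.
\end{equation}
Set $M_0=\mu$, $M_b=0$ for $b<0$, and $\Delta_b=M_b-M_{b-1}\ge0$. Note that $M_B=N+2\mu$. The allocation has two parts,
\begin{equation}
P_b=P_b'+A\,U_{b-1}.
\end{equation}
The first part spreads each increase of the maximum over the future, with a slowly decaying impulse response:
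\begin{equation}\label{eq:filter}
P_b'=\gamma\sum_{a=0}^{b-T-1}\Delta_a\,h_{b-a},\qquad h_j=\log\frac j{j-1}.
\end{equation}

The second part protects the blocks in which the maximum rises too quickly for this filter. Call block $b$ \emph{steep} if $M_b>(1+\eta)M_{b-JT}$. In particular all blocks $b<JT$ are steep. Say that receiver $k$ \emph{misses} block $b$ if the block is steep and $N_{k,b}>U_{b-1}$. Let $TF_{k,r}$ be the number of blocks that $k$ misses in the first $r$ epochs. Throughout epoch $r$ we use the weights
\[
\pi_{k,r}=e^{F_{k,r-1}}\Big/\sum_{k'}e^{F_{k',r-1}} .
\]
For a block $b$ of epoch $r$, put $Z_b=\sum_k\pi_{k,r}N_{k,b}$ if $b$ is steep, and $Z_b=0$ otherwise. Finally,
\begin{equation}\label{eq:U}
U_0=\mu,\qquad U_b=e^{-f}(U_{b-1}+Z_b).
\end{equation}
Thus $P_b$ depends only on earlier blocks, and $P_b\ge A\mu e^{-fB}$.

The next two subsections are deterministic and hold for all noise sequences.

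\subsection{Power analysis}
Since $\sum_{j=T+1}^Bh_j=\log m$ and $\sum_{a=0}^B\Delta_a=M_B$,
\begin{equation}\label{eq:power1}
\sum_bP_b'\le\gamma M_B\log m .
\end{equation}

Consider an epoch $r$ which contains a steep block, and let $b_r$ be its last steep block. The weights are constant within the epoch, so the sum of its $Z_b$ is at most
\[
\sum_k\pi_{k,r}\sum_{b\le b_r}N_{k,b}\le M_{b_r}\le\Big(1+\frac1\eta\Big)(M_{b_r}-M_{b_r-JT}).
\]
An increment $\Delta_a$ is part of the last difference only if $a\le b_r<a+JT$, and this happens for at most $J+1$ epochs. Hence, with $C_1=1+(J+1)(1+1/\eta)$,
\begin{equation}\label{eq:Z}
\mu+\sum_bZ_b\le C_1M_B .
\end{equation}
By (\ref{eq:U}) this gives $U_B\le C_1M_B$ and $\sum_bU_{b-1}\le C_1M_B/(1-e^{-f})$. Combining with (\ref{eq:P}) and (\ref{eq:power1}),
\begin{equation}\label{eq:power}
P\le(1+\eta)(\gamma\log m+C_2)(N+2\mu),
\end{equation}
where $C_2=AC_1/(1-e^{-f})$ depends only on $R$ and $\eta$.

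\subsection{Rate analysis}
Fix a receiver $k$ and let $x_b=P_b/N_{k,b}$ be its SNR in block $b$. Put $\tilde x_b=\max(x_b,A)$ if $b$ is steep, and $\tilde x_b=x_b$ otherwise. We first show that
\begin{equation}\label{eq:sun}
\sum_{b=1}^Bc(\tilde x_b)\ge BR' .
\end{equation}

Suppose not, and let $t$ be the first index for which $\sum_{b\le t}(c(\tilde x_b)-R')<0$. Then
\begin{equation}\label{eq:suffix}
\sum_{b=a+1}^tc(\tilde x_b)<(t-a)R'\qquad\text{for all }0\le a<t .
\end{equation}
Taking $a=t-1$ and using $c(A)>R'$, we see that $t$ is not steep. Hence $t\ge JT$ and $M_t\le(1+\eta)M_{t-JT}$.

For $0\le a\le t-JT$, let $d=t-a$ and $x(v)=\tilde x_{a+\lceil vd\rceil}$. By (\ref{eq:suffix}), Lemma \ref{lem:extremal} applies to $x$ at rate $R'$. Since $T/d\le1/J$,
\[
\sum_{j=T+1}^{t-a}\frac{h_j}{\tilde x_{a+j}}=\int_{T/d}^1\frac{dv}{v\,x(v)}\ge\frac{1+\eta}\gamma .
\]
Now $N_{k,b}=P_b/x_b\ge P_b'/\tilde x_b$, so by (\ref{eq:filter})
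\begin{align*}
M_t>\sum_{b=1}^tN_{k,b}&\ge\gamma\sum_{a=0}^{t-JT}\Delta_a\sum_{j=T+1}^{t-a}\frac{h_j}{\tilde x_{a+j}}\\
&\ge(1+\eta)M_{t-JT}\ge M_t .
\end{align*}
This contradiction proves (\ref{eq:sun}).

In a steep block which $k$ does not miss we have $x_b\ge A$. So $\tilde x_b\ne x_b$ only in missed blocks, and then $\tilde x_b=A$. If $\theta_k=F_{k,m}/m$ is the fraction of blocks missed by $k$, then
\begin{equation}\label{eq:rate}
\frac1B\sum_{b=1}^Bc(P_b/N_{k,b})\ge R'-c(A)\,\theta_k .
\end{equation}

We bound $\theta_k$ in two ways. The first bound uses $K$. By Markov's inequality, the total weight of the receivers that miss block $b$ is at most
\[
\min(1,Z_b/U_{b-1})\le2\log(1+Z_b/U_{b-1})=2f+2\log\frac{U_b}{U_{b-1}} .
\]
The increments of $F_{k,r}$ in $r$ lie in $[0,1]$, and on this interval $e^u\le1+2u$. Therefore
\begin{align*}
F_{k,m}&\le\log\sum_{k'}e^{F_{k',m}}\\
&\le\log K+2\sum_{r=1}^m\sum_{k'}\pi_{k',r}(F_{k',r}-F_{k',r-1})\\
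&\le\log K+\frac4T\Big(fB+\log\frac{U_B}\mu\Big),
\end{align*}
and so
\begin{equation}\label{eq:missK}
\theta_k\le\frac{\log K}m+4f+\frac4B\log\frac{C_1M_B}\mu .
\end{equation}

The second bound uses the range. We have $\sum_{b\ge JT}\log(M_b/M_{b-JT})\le JT\log(M_B/\mu)$. The terms are nonnegative, and each steep block contributes at least $\log(1+\eta)$. Since only steep blocks can be missed,
\begin{equation}\label{eq:missG}
\theta_k\le\frac Jm\Big(1+\frac{\log(M_B/\mu)}{\log(1+\eta)}\Big).
\end{equation}

\subsection{Error analysis}
The following lemma applies to any allocation rule.

\begin{lemma}\label{lem:coding}
Fix $K,B,\mu,\eta$ and $\Gamma<\infty$. Suppose each $P_b$ is determined by the noise in earlier blocks and exceeds a positive constant independent of $\ell$. Suppose also that $N\le\Gamma$ implies
\begin{equation}\label{eq:enough}
\frac1B\sum_{b=1}^Bc(P_b/N_{k,b})\ge R+2\eta\qquad\text{for all }k .
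\end{equation}
Then the probability that $N\le\Gamma$ and some receiver errs tends to zero as $\ell\to\infty$, uniformly over messages and strictly causal policies.
\end{lemma}
\begin{proof}
Let $w$ be sent and write $\vr V=\vr V(w)$. The entry $V_i$ is independent of the earlier entries together with all noise samples up to and including time $i$. Hence for each $k$ the variables
\[
V_i\,S_{k,i}\,\mathbf 1\Big\{\sum_{j\le i}S_{k,j}^2\le n\Gamma\Big\}
\]
are orthogonal, and their second moments sum to at most $n\Gamma$. By Chebyshev's inequality, outside an event of probability at most $(2B+KB^2\Gamma)/\sqrt\ell$, the condition $N\le\Gamma$ implies
\[
\big|\lVert\vr V_b\rVert^2-\ell\big|\le\ell^{3/4},\qquad|\langle\vr V_b,\vr S_{k,b}\rangle|\le\ell^{3/4}
\]
for all $k$ and $b$. In that case, for large $\ell$, no block is cut short. Since $P_b$ is bounded below, we also have
\[
\lVert\vr Y_{k,b}\rVert^2\ge e^{-2\eta}nP_b+\lVert\vr S_{k,b}\rVert^2 .
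\]
The distance from $\vr Y_{k,b}$ to the line through $\vr V_b$ is at most $\lVert\vr S_{k,b}\rVert$. It follows that $-\log\sin\phi_{k,b}(w)\ge c(P_b/N_{k,b})-\eta$, and by (\ref{eq:enough}),
\[
\log\Lambda_k(w)\ge(\ell-2)B(R+\eta).
\]

A codeword $\vr V(w')$ with $w'\ne w$ is independent of the outputs. Given the outputs, its angles with the nonzero received sub-blocks are independent, with density proportional to $\sin^{\ell-2}\phi$. Since $\sin\phi\ge2\phi/\pi$ on $[0,\pi/2]$, each factor of $\Lambda_k(w')$ has mean at most $\pi/\int_0^\pi\sin^{\ell-2}\phi\,d\phi\le\ell$. By Markov's inequality and the union bound, the probability that some wrong message reaches the above score at some receiver is at most
\[
Ke^{nR}\,\ell^B\,e^{-(\ell-2)B(R+\eta)},
\]
which tends to zero.
\end{proof}

\subsection{Setting the parameters}\label{sec:parameters}
Take $m=\lceil\log G\cdot\log\log G\rceil$ and $\mu=1/G$. When $N\le\Gamma$ we have $M_B/\mu\le G\Gamma+2$. We claim that $\theta_k\le\eta/c(A)$ for all $k$, once $G$ exceeds a threshold that depends only on $R$ and $\eta$.

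If $G=\Gamma$, take $T=1$. The right side of (\ref{eq:missG}) is $O(1/\log\log G)$, and the claim follows. If $G=K$, use (\ref{eq:missK}). Its first term is at most $1/\log\log G$, and its second equals $\eta/(3c(A))$. Its third is at most $\eta/(3c(A))$ when $T$ is large enough, depending on $K$ and $\Gamma$.

By (\ref{eq:rate}) the claim gives (\ref{eq:enough}), so Lemma \ref{lem:coding} applies. Let $\rho=(1+\eta)(\gamma\log m+C_2)$. For large $G$ we have $2\rho\mu\le1$, and (\ref{eq:power}) gives $P\le\rho N+1$ in every transmission. Finally,
\[
\rho/\log\log G\longrightarrow(1+\eta)^3\kappa(R+3\eta).
\]
Letting $\eta\to0$ proves the direct part of Theorem \ref{th:main}. The case $\Gamma=\infty$ is included, since $\rho$ is the same for all $\Gamma\ge K$.

For the upper bound in Theorem \ref{th:two}, use a simpler allocation. Let $Q_0=\mu/B$, $Q_b=\sum_kN_{k,b}$ and $P_b=\rho'Q_{b-1}$, where $c(\rho')=R+3\eta$. Since $u\mapsto c(e^u)$ is convex, the left side of (\ref{eq:enough}) is at least $c\big(\rho'(Q_0/Q_B)^{1/B}\big)$. As $Q_B\le K(\Gamma+\mu)$, condition (\ref{eq:enough}) holds for large $B$. Also $P\le(1+\eta)\rho'(KN+(K+1)\mu)$. Choose $\mu$ small enough, and then let $\eta\to0$.

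\section{Lower bounds for all schemes}\label{sec:lower}
\subsection{Reduction to power profiles}
A \emph{noise profile} is a tuple $\nu=(\nu_1,\ldots,\nu_K)$ of nonnegative functions on $(0,1]$ with $\int_0^1\nu_k\le\Gamma/2$ for every $k$.

\begin{lemma}\label{lem:profiles}
Let $\rho$ be attainable for $(R,K,\Gamma)$ with $\Gamma<\infty$, and let $\eta>0$. To the members $\nu$ of any finite family of noise profiles one can assign functions $p^\nu\ge0$ on $(0,1]$ such that:
\begin{itemize}
\item[(a)] if $\nu=\nu'$ on $(0,t]$, then $p^\nu=p^{\nu'}$ on $(0,t]$;
\item[(b)] $\int_0^tp^\nu\le\rho\max_k\int_0^t\nu_k+2$ for all $t\le1$;
\item[(c)] $\int_0^1c(p^\nu/\nu_k)\ge R-\eta$ whenever $\nu_k>0$ on $(0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
Take a scheme with small $\epsilon$ and large $n$. Modify it to send zeros from the moment the past noise energy at some receiver exceeds $n\Gamma$. Nothing changes when $N\le\Gamma$. When $N>\Gamma$, replace all noise samples by zeros from the first time at which $n\Gamma$ is exceeded. The new sequences are admissible and produce the same inputs up to and including that time. After that time the modified scheme is silent on the original sequences. Hence (\ref{eq:guarantee}) now holds for \emph{all} noise sequences.

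Let $I_i=(\frac{i-1}n,\frac in]$. Given $\nu$, draw the $S_{k,i}$ as independent zero mean Gaussians with variances $\sigma_{k,i}^2=n\int_{I_i}\nu_k$. Define $p^\nu(t)=E[X_i^2]$ for $t\in I_i$. The law of $X_i$ depends only on the restriction of $\nu$ to $(0,\frac{i-1}n]$, which gives (a).

The variable $\frac1n\lVert\vr S_k\rVert^2$ has mean $\int_0^1\nu_k$. Its variance is
\[
2\sum_i\Big(\int_{I_i}\nu_k\Big)^2\le\Gamma\max_i\int_{I_i}\nu_k ,
\]
which tends to zero as $n\to\infty$. Thus $\Pr\{N>\Gamma\}\to0$ and $E[N]\le\max_k\int_0^1\nu_k+o(1)$. The same holds, uniformly in $t$, for the profile obtained by setting $\nu$ to zero after $t$. That profile produces the same power on $(0,t]$. Averaging (\ref{eq:guarantee}) over its noise gives (b) for large $n$.

For (c), the error probability of receiver $k$ is at most $2\epsilon$ for large $n$. Let $W$ be the message and $\Theta$ the common randomness. The sample $S_{k,i}$ is independent of $(W,\Theta,Y_{k,1},\ldots,Y_{k,i-1},X_i)$. So Fano's inequality gives
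\begin{align*}
(1-2\epsilon)nR-\log2&\le I(W;\vr Y_k\mid\Theta)\\
&\le\sum_i\big(h(Y_{k,i})-h(S_{k,i})\big)\\
&\le\sum_ic\big(E[X_i^2]/\sigma_{k,i}^2\big)\\
&\le n\int_0^1c(p^\nu/\nu_k),
\end{align*}
where $h(\cdot)$ is differential entropy. The last step is Jensen's inequality for the convex function $u\mapsto c(p/u)$. Since the family is finite, one choice of $\epsilon$ and $n$ serves all its members.
\end{proof}

\subsection{Two receivers}
Let $\rho>\rho^*(R,2,\infty)$, let $H$ be large, and take $\Gamma=3H+H^2$. Consider two profiles, both equal to $(3H,2H)$ on $(0,\frac12]$. On $(\frac12,1]$ the first equals $(H^2,0)$ and the second equals $(0,H)$. The first profile punishes a transmitter that has saved energy, and the second punishes one that has spent it.

By (a), the energy spent in the first half is the same under both profiles. Denote it by $uH$. Under the first profile, (b) gives
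\[
\int_0^1\frac p{\nu_1}\le\frac u3+\frac\rho2+O(1/H).
\]
Under the second, both receivers have noise energy $3H/2$, so
\[
\int_0^1\frac p{\nu_2}\le\frac u2+\Big(\frac{3\rho}2-u\Big)+O(1/H).
\]
By (c) and the concavity of $c$, each left side is at least $e^{2(R-\eta)}-1$. Averaging the two inequalities with weights $\frac35$ and $\frac25$ eliminates $u$:
\[
e^{2(R-\eta)}-1\le\tfrac9{10}\rho+O(1/H).
\]
Let $H\to\infty$ and $\eta\to0$. Further receivers can be given zero noise, so Theorem \ref{th:two} follows.

\subsection{Many receivers}
It suffices to treat finite $\Gamma$, because $\rho^*(R,K,\infty)\ge\rho^*(R,K,K)$. Let $\rho$ be attainable, write $\kappa=\kappa(R)$, and fix a small $\eta>0$. Define
\begin{gather*}
L=\Big\lfloor\frac{1-\eta}\eta\log\log G\Big\rfloor,\\
\tau_l=\eta e^{-\eta l}\quad(0\le l<L),\qquad m=\lceil1/\tau_{L-1}\rceil .
\end{gather*}
Then $m\le1+(\log G)^{1-\eta}/\eta$, so $4L^m\le G$ for large $G$.

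\emph{The profiles.} Label $L^m$ of the receivers by the words $k\in\{0,\ldots,L-1\}^m$, and give the others zero noise. Let
\[
g_l(u)=\frac{\kappa}{u\,\xi(u/\tau_l)}\quad\text{for }0<u\le\tau_l ,
\]
and $g_l(u)=0$ for $u>\tau_l$. By (\ref{eq:xi}), $\int g_l=1$.

A word $\omega\in\{0,\ldots,L-1\}^m$ divides time into \emph{phases} $(t_{j-1},t_j]$, where $t_j=\tau_{\omega_1}+\cdots+\tau_{\omega_j}$. Note that $t_m\ge1$. Define the profile $\nu^\omega$ on $(0,1]$ by
\begin{equation}\label{eq:profile}
\nu_k^\omega(t_{j-1}+u)=L^jg_{k_j}(u),\qquad0<u\le\tau_{\omega_j}.
\end{equation}
In phase $j$, each receiver gets the noise suited to a phase of length $\tau_{k_j}$. The receiver $k=\omega$ is matched in every phase, but the length of a phase cannot be read from the noise before the phase ends.

The noise energy of each receiver is at most $\sum_{j\le m}L^j\le2L^m\le\Gamma/2$, so Lemma \ref{lem:profiles} applies. Let $p^\omega$ be the resulting power profiles. Define
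\[
\iota_j(\omega)=\int_{(t_{j-1},t_j]\cap(0,1]}c(p^\omega/\nu^\omega_\omega).
\]
By (c),
\begin{equation}\label{eq:total}
\sum_j\iota_j(\omega)\ge R-\eta\qquad\text{for every }\omega .
\end{equation}

\emph{One phase.} Fix $j$ and a prefix $\omega_1,\ldots,\omega_{j-1}$ with $t_{j-1}<1$. Let $\omega^0$ be this prefix followed by zeros, so that its $j$-th phase has the maximal length $\eta$. For $0<u\le\eta$ put $\bar p(u)=L^{-j}p^{\omega^0}(t_{j-1}+u)$, taken as zero if $t_{j-1}+u>1$. By (b),
\begin{equation}\label{eq:budget}
\int_0^\eta\bar p\le\bar\rho:=\frac{\rho L}{L-1}+\frac2L .
\end{equation}
If $\omega$ has this prefix and $\omega_j=l$, then $\nu^\omega$ agrees with $\nu^{\omega^0}$ up to time $\min(t_j,1)$. By (a),
\[
\iota_j(\omega)=\beta_l:=\int_0^{\tau_l}c\big(\bar p(u)/g_l(u)\big)\,du .
\]

Let $\psi(v)=\xi(v)c'(\xi(v))=\frac{\xi(v)}{2(1+\xi(v))}$ and $\Psi=\int_0^1\psi$. The function $\psi$ is decreasing, and $0<\Psi\le R$ since $xc'(x)\le c(x)$. With $v=u/\tau_l$ we have $\bar p(u)/g_l(u)=\xi(v)\,u\bar p(u)/\kappa$. Bounding $c$ by its tangent at $\xi(v)$ gives
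\[
c\big(\bar p(u)/g_l(u)\big)\le c(\xi(v))+\psi(v)\Big(\frac{u\bar p(u)}\kappa-1\Big).
\]
Integrating and using (\ref{eq:xi}),
\begin{equation}\label{eq:tangent}
\frac{\beta_l}{\tau_l}\le R-\Psi+\frac1\kappa\int_0^{\tau_l}\frac u{\tau_l}\,\psi\Big(\frac u{\tau_l}\Big)\bar p(u)\,du .
\end{equation}
For fixed $u$, consider those numbers $v_l=u/\tau_l$ that are at most $1$. The intervals $(e^{-\eta}v_l,v_l]$ are disjoint and $\psi$ is decreasing, so $\sum_lv_l\psi(v_l)\le\Psi/(1-e^{-\eta})$. Summing (\ref{eq:tangent}) over $l$ and using (\ref{eq:budget}),
\begin{equation}\label{eq:phase}
\frac1L\sum_{l=0}^{L-1}\frac{\beta_l}{\tau_l}\le\bar R:=R-\Psi+\frac{\Psi\bar\rho}{\kappa L(1-e^{-\eta})} .
\end{equation}

\emph{All phases.} Draw the letters of $\omega$ independently, with $\Pr\{\omega_j=l\}$ proportional to $1/\tau_l$. Then (\ref{eq:phase}) says that the conditional mean of $\iota_j$, given any prefix with $t_{j-1}<1$, is at most $\bar R\,E[\tau_{\omega_j}]$. When $t_{j-1}\ge1$ we have $\iota_j=0$. The phases that start before time $1$ have total length at most $1+\eta$, and $\bar R\ge0$. Taking expectations in (\ref{eq:total}),
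\[
R-\eta\le\bar R\,E\Big[\sum_j\tau_{\omega_j}\mathbf 1\{t_{j-1}<1\}\Big]\le(1+\eta)\bar R .
\]
Hence $\bar R\ge R-\eta(1+R)$, that is,
\[
\bar\rho\ge\kappa L(1-e^{-\eta})\Big(1-\frac{\eta(1+R)}\Psi\Big).
\]
Substituting the values of $L$ and $\bar\rho$,
\[
\liminf_{G\to\infty}\frac{\rho^*(R,K,\Gamma)}{\log\log G}\ge\kappa\,(1-\eta)\frac{1-e^{-\eta}}\eta\Big(1-\frac{\eta(1+R)}\Psi\Big).
\]
The right side tends to $\kappa$ as $\eta\to0$, and Theorem \ref{th:main} is proved.

\section{Discussion}
Relative to the single receiver value $e^{2R}-1$, the leading term in (\ref{eq:main}) is $\log\log G$ multiplied by $\kappa(R)/(e^{2R}-1)$. By (\ref{eq:kappa}) this factor tends to $1/4$ as $R\to0$ and to $1/e$ as $R\to\infty$. The numbers $4$ and $e$ are the sharp constants in Hardy's inequality for squares and in Carleman's inequality \cite{HLP}. The growth is very slow, and (\ref{eq:main}) should not be used as a numerical estimate for moderate $K$. Theorem \ref{th:two} shows that the loss nevertheless begins with the second receiver, where it is between $0.45$ and $3.02$ dB at every rate.

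In \cite{LF} the range $N^*/\delta$ affects only the required block length. With many receivers it enters the power ratio itself, and a longer block does not help. In particular, for any fixed $\rho$ and $R>0$, the guarantee (\ref{eq:guarantee}) is incompatible with reliable communication once both $K$ and $\Gamma$ are large. The lower bounds need neither an adaptive adversary nor a per-transmission power constraint. They do rely on noise whose level changes during the block.

The direct part also holds in the form used in \cite{LF}, where a random policy satisfies only $E[N]\le N^*$. Take $\Gamma=N^*/(\epsilon\delta)$ and apply Markov's inequality. For large $n$ the error probability is then at most $2\epsilon$, and $P\le\rho N+\delta$ in every transmission, with $\rho=(\kappa(R)+o(1))\log\log K$ as $K\to\infty$. The transmitter uses the feedback only through the $KB$ block energies in (\ref{eq:NM}), whose number does not grow with $n$.

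Two questions remain open. We have not determined $\rho^*(R,K,\infty)$ exactly for any fixed $K\ge2$. Also, our scheme uses a random codebook and lacks the simplicity of \cite{LF}. It would be interesting to attain (\ref{eq:main}) by a sequential scheme, and the results of \cite{WMW} suggest that such a scheme would have to be nonlinear.

\end{document}
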